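# On the choice of multipliers in convex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

The Lagrangian dual of a semi-infinite program is defined only after a space of multipliers has been chosen. We ask how much this choice matters for convex programs with finitely many variables and real valued measurable constraints. For convex cones of countably additive multipliers in which every non-null set carries a nonzero multiplier, the dual value, and its attainment when it is finite, depend only on the null sets of the cone. No constraint qualification is needed, and there may be a duality gap. In particular, for integrable constraints imposed almost everywhere with respect to a finite measure, all admissible $L_q$ duals are equivalent. Bounded multipliers also suffice for multistage programs with integrable convex constraints, finitely many stages, bounded decisions and an objective involving only the first decision.

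*Keywords:* Semi-infinite programming; Lagrangian duality; Dual attainment; Null sets; Exact penalties; Stochastic programming

## 1. Introduction

We study the convex program

$$\operatorname*{Min}_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,\omega)\le 0,\quad\omega\in\Omega. \tag{1.1}$$

Its constraints can be imposed for every $\omega$, or for almost every (a.e.) $\omega$ with respect to a finite measure $\mu$. Shapiro [16] developed one duality theory for both readings. In the first, the multipliers have finite support. In the second, one selects $p$ with $g(x,\cdot)\in L_p$ and takes multipliers in $L_q$, where $1/p+1/q=1$. In stochastic programming, Rockafellar and Wets [13] take $q=1$ and Korf [10] takes $q=\infty$.

For lower semicontinuous $f$, it is shown in [16] that none of these choices produces a duality gap when the solution set is the sum of a nonempty bounded set and a subspace. This suggests asking whether the choice ever matters. Can a larger space $L_q$ reduce a gap? Can it contain a dual solution when a smaller one does not? How are these duals related to the dual with finite supports?

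We show that the dual depends on its multipliers only through their null sets. More precisely, it is equivalent to the finite support dual of (1.1) with one suitable null set of constraints deleted (Theorems 3.1 and 3.2). This holds for every convex cone of measures in which each non-null set carries a nonzero member, and that condition is necessary. No dominating measure is required.

Section 4 draws the consequences for integrable a.e. constraints. If these constraints are consistent, the dual value is the essential supremum of the dual values of the subproblems with $n$ constraints. When this value is finite, a dual solution exists iff a set of such subproblems of positive measure attains it. Section 5 extends the independence of $q$ to multistage programs whose objective involves only the first decision.

The closest earlier results concern linear problems. Csiszár and Matúš [6] proved that the means of the probability measures dominated by a finite measure on $\mathbb R^d$ form the intersection of its convex Borel sets of full measure, and that bounded densities suffice. This gives the linear, dominated case of our main theorem. Replacing a measure by a finitely supported one with the same moments is classical [15]. Finite support duals of countable linear programs are compared with other duals in [1], and linear problems without a dominating measure are treated in [4] under a no-arbitrage condition.

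For convex programs, the work known to us gives conditions for the absence of a gap [10, 11, 13, 16], limiting formulas for a given dual [9], or reductions to finitely many constraints in the "for every $\omega$" setting [2]. The results below compare different duals of a convex program, including their solvability, whether or not there is a gap.

## 2. Dual problems

Let $(\Omega,\mathcal F)$ be a measurable space. The following assumption is in force in sections 2–4.

**Assumption (A1)** The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and convex. The function $g:\mathbb R^n\times\Omega\to\mathbb R$ is convex in $x$ and measurable in $\omega$.

A *multiplier* is a finite nonnegative measure $\lambda$ on $\mathcal F$ such that $g(x,\cdot)$ is $\lambda$-integrable for every $x$. Put

$$\psi(\lambda):=\inf_{x\in\mathbb R^n}\Big\{f(x)+\int g(x,\omega)\,d\lambda(\omega)\Big\}.$$

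Let $\Lambda$ be a convex cone of multipliers containing $0$. A set $Z\in\mathcal F$ is *null* if $\lambda(Z)=0$ for all $\lambda\in\Lambda$. Countable unions of null sets are null. We denote by $(P_\Lambda)$ problem (1.1) with each $x$ allowed to violate the constraints on a null set. Its dual is

$$(D_\Lambda)\qquad\operatorname*{Max}_{\lambda\in\Lambda}\psi(\lambda).$$

For $Z\in\mathcal F$, let $(P_Z)$ be the problem with constraints for every $\omega\in\Omega\setminus Z$. Its dual $(D_Z)$ maximizes $\psi$ over the finite sums $\sum t_i\delta_{\omega_i}$ with $t_i\ge0$ and $\omega_i\notin Z$.

We say that a dual problem *reaches* the level $\alpha\in\mathbb R$ if $\psi(\lambda)\ge\alpha$ for one of its multipliers. Two dual problems are *equivalent* if they reach the same levels. This means that they have the same optimal value and, when that value is finite, one has an optimal solution iff the other does.

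**Assumption (A2)** Every set $A\in\mathcal F$ that is not null carries a nonzero member of $\Lambda$. That is, $\lambda(\Omega\setminus A)=0<\lambda(A)$ for some $\lambda\in\Lambda$.

This holds whenever $\Lambda$ is closed under restriction to measurable sets, and so it covers both formulations of [16]. If each $g(x,\cdot)$ is bounded, it also covers the cone of all finite measures, the cone of finite nonatomic measures, and the cone generated by the bounded densities with respect to the members of an arbitrary family of probability measures.

We first replace the constraints by affine minorants adapted to a given multiplier. The following lemma belongs to the theory of integral functionals (cf. [12]), and we prove it in the form needed. Let $\mathcal B$ be the space of bounded measurable maps $x:\Omega\to\mathbb R^n$ with the supremum norm.

**LEMMA 2.1** *Let $\lambda$ be a multiplier and put $J(x):=\int g(x(\omega),\omega)\,d\lambda$ for $x\in\mathcal B$. Let $\Phi$ be a real valued convex function on a nonempty convex set $\mathcal X\subset\mathcal B$, and suppose that $\Phi+J\ge\alpha$ on $\mathcal X$. Then there are $\lambda$-integrable functions $a:\Omega\to\mathbb R^n$ and $b:\Omega\to\mathbb R$ such that $\langle a(\omega),\cdot\rangle+b(\omega)\le g(\cdot,\omega)$ for $\lambda$-a.e. $\omega$, and*

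$$\Phi(x)+\int\big(\langle a,x\rangle+b\big)\,d\lambda\ge\alpha,\qquad x\in\mathcal X. \tag{2.1}$$

*Proof* On a cube centered at $0$, the function $g(\cdot,\omega)$ is bounded above by its maximum $\gamma(\omega)$ over the vertices, and below by $2g(0,\omega)-\gamma(\omega)$. Hence $J$ is finite, convex and bounded on bounded sets, and so it is continuous. By the Hahn–Banach theorem there are a continuous linear functional $v$ and a number $\beta$ such that $J\ge v+\beta$ on $\mathcal B$ and $v+\beta\ge\alpha-\Phi$ on $\mathcal X$.

Let $z\in\mathbb R^n$ and $\lambda(A_k)\to0$. For every $t\in\mathbb R$,

$$t\,v(z1_{A_k})+\beta\le J(tz1_{A_k})\to J(0).$$

Since $t$ is arbitrary, $v(z1_{A_k})\to0$. Thus $A\mapsto v(z1_A)$ is countably additive and absolutely continuous with respect to $\lambda$. The Radon–Nikodym theorem and the density of simple functions give $v(x)=\int\langle a,x\rangle\,d\lambda$ with $a$ integrable.

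Enumerate $\mathbb Q^n$ as $z_1,z_2,\dots$ and put

$$b_k(\omega):=\min_{j\le k}\{g(z_j,\omega)-\langle a(\omega),z_j\rangle\}.$$

The minimum is attained at a simple function $x_k$, so $\int b_k\,d\lambda=J(x_k)-v(x_k)\ge\beta$. By monotone convergence, $b:=\lim b_k$ is integrable and $\int b\,d\lambda\ge\beta$. We redefine $b$ as zero on the $\lambda$-null set where it is infinite. Both assertions follow. ■

Identify affine functions on $\mathbb R^n$ with vectors in $\mathbb R^{n+1}$, and define the convex sets

$$\Gamma(\omega):=\{\ell:\ell\le g(\cdot,\omega)\},\qquad W_\alpha:=\{\ell:f+\ell\ge\alpha\}.$$

Apply the lemma to the constant maps with values in $\operatorname{dom}f$. It shows that $\psi(\lambda)\ge\alpha$ iff there is a $\lambda$-integrable map $\omega\mapsto\ell_\omega$ such that

$$\ell_\omega\in\Gamma(\omega)\ \text{ for }\lambda\text{-a.e. }\omega,\qquad\int\ell_\omega\,d\lambda\in W_\alpha. \tag{2.2}$$

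We also use the following selection theorem [14, Theorem 14.36]. Suppose that a closed subset of $\mathbb R^d$ is cut down by countably many nonstrict linear inequalities whose coefficients are measurable in $\omega$. Then the set of $\omega$ for which the result is nonempty is measurable, and on it there is a measurable selection. This applies to the intersection of $\Gamma(\omega)$ with any closed set, because the inequality $\ell\le g(\cdot,\omega)$ need only be tested on $\mathbb Q^n$.

## 3. Null sets

In this section we compare $(D_\Lambda)$ with the finite support duals $(D_Z)$.

**THEOREM 3.1** *Suppose that* (A1) *and* (A2) *hold, and let $\alpha\in\mathbb R$. Then $(D_\Lambda)$ reaches $\alpha$ iff $(D_Z)$ reaches $\alpha$ for every null set $Z$.*

*Proof* Let $\lambda\in\Lambda$ satisfy $\psi(\lambda)\ge\alpha$, and let $Z$ be null. We may assume that $\lambda\neq0$. Take $\ell$ as in (2.2). The mean of an integrable random vector lies in the convex hull of the values that it takes on any set of full measure (cf. [15]). Consequently

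$$\int\ell_\omega\,d\lambda=\sum_i t_i\ell_{\omega_i}$$

for finitely many $t_i\ge0$ and $\omega_i\notin Z$ with $\ell_{\omega_i}\in\Gamma(\omega_i)$. Hence $\psi(\sum t_i\delta_{\omega_i})\ge\alpha$.

Conversely, suppose that $(D_Z)$ reaches $\alpha$ for every null $Z$. Call a linear subspace $H\subset\mathbb R^{n+1}$ *sufficient* if, for every null set $Z$, the set $W_\alpha$ contains a finite, possibly empty, sum

$$\sum_i t_i\ell_i,\qquad t_i>0,\quad\ell_i\in\Gamma(\omega_i)\cap H,\quad\omega_i\notin Z. \tag{3.1}$$

By (2.2), applied to finitely supported multipliers, $\mathbb R^{n+1}$ is sufficient. Choose a sufficient subspace $H$ of least dimension. In particular, $W_\alpha\cap H\ne\emptyset$.

Let $C$ consist of all finite sums of vectors $\int\ell_\omega\,d\nu$, where $\nu\in\Lambda$ and $\ell$ is a bounded measurable map with $\ell_\omega\in\Gamma(\omega)\cap H$ for $\nu$-a.e. $\omega$. This is a convex cone in $H$ containing $0$. If some element $\sum_j\int\ell^j_\omega\,d\nu_j$ of $C$ belongs to $W_\alpha$, then $\psi(\sum_j\nu_j)\ge\alpha$, as required.

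Suppose instead that $C\cap W_\alpha=\emptyset$. Separation in $H$ gives a nonzero $u\in H$ such that

$$\langle u,\cdot\rangle\le0\ \text{ on }C,\qquad\langle u,\cdot\rangle\ge0\ \text{ on }W_\alpha\cap H. \tag{3.2}$$

For $k=1,2,\dots$ consider the measurable sets

$$A_k:=\big\{\omega:\ \|\ell\|\le k\text{ and }\langle u,\ell\rangle\ge1/k\text{ for some }\ell\in\Gamma(\omega)\cap H\big\}. \tag{3.3}$$

If $A_k$ were not null, it would carry a nonzero $\nu\in\Lambda$. Integrating a measurable selection of the vectors $\ell$ in (3.3) against $\nu$ would give an element of $C$ that violates (3.2). Therefore $Z_0:=\bigcup_kA_k$ is null.

Now let $Z$ be any null set, and take a sum (3.1) in $W_\alpha$ for the null set $Z\cup Z_0$. Each term satisfies $\langle u,\ell_i\rangle\le0$, whereas $\sum t_i\langle u,\ell_i\rangle\ge0$ by (3.2). So every $\ell_i$ is orthogonal to $u$. Thus $H\cap u^\perp$ is sufficient, which contradicts the choice of $H$. ■

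The passage to a smaller subspace is the idea of facial reduction [3]. Here each reduction discards a null set of constraints.

**THEOREM 3.2** *Suppose that* (A1) *and* (A2) *hold. Then there is a null set $Z^*$ such that, for every null set $Z\supset Z^*$, problems $(P_\Lambda)$ and $(P_Z)$ have the same feasible set and problems $(D_\Lambda)$ and $(D_Z)$ are equivalent. Moreover,*

$$\operatorname{val}(D_\Lambda)=\min_{Z\ \mathrm{null}}\operatorname{val}(D_Z), \tag{3.4}$$

*and any two cones that satisfy* (A2) *and have the same null sets give equivalent dual problems.*

*Proof* Consider the levels not reached by $(D_\Lambda)$ that are rational or equal to $\operatorname{val}(D_\Lambda)$. For each of them, Theorem 3.1 provides a null set $Z$ such that $(D_Z)$ does not reach it. Let $Z_1$ be the union of these countably many sets. Every level not reached by $(D_\Lambda)$ is at least one of the levels considered, so it is not reached by $(D_Z)$ when $Z\supset Z_1$. Together with Theorem 3.1, this gives the equivalence and (3.4).

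Next choose a countable dense subset of the points satisfying the constraints of $(P_\Lambda)$. Let $Z_2$ be the null set of indices whose constraints are violated by a point of this subset. By continuity of $g(\cdot,\omega)$, the two feasible sets coincide for every null $Z\supset Z_2$. Take $Z^*:=Z_1\cup Z_2$. The last assertion is immediate from Theorem 3.1. ■

Assumption (A2) cannot be weakened. For $A\in\mathcal F$, take $n=2$, $f(x)=-x_1$ and

$$g(x,\omega)=x_11_A(\omega)+x_21_{\Omega\setminus A}(\omega).$$

Then $\psi(\lambda)=0$ if $\lambda$ is a probability measure carried by $A$, and $\psi(\lambda)=-\infty$ otherwise. If $A$ violates (A2), the two sides of (3.4) are $-\infty$ and $0$. The same program distinguishes any two cones that satisfy (A2) and have different null sets.

The null sets can matter even when they do not affect the primal problem. Let $\Theta$ be a nonempty closed subset of $\Omega=[0,1]$, and take

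$$f(x)=x_1,\qquad g(x,\omega)=\omega-x_1-x_2\operatorname{dist}(\omega,\Theta). \tag{3.5}$$

Here $\psi(\lambda)=\int\omega\,d\lambda$ for probability measures carried by $\Theta$, and $\psi(\lambda)=-\infty$ otherwise. Let $\Theta$ be the union of $[0,\frac14]$, a Cantor set of length zero with maximum $\frac12$, and $\{1\}$. Absolutely continuous, nonatomic and finitely supported multipliers give the dual values $\frac14$, $\frac12$ and $1$, respectively. By continuity in $\omega$, the primal value is $1$ in all three cases.

The set $Z^*$ must be allowed to depend on $f$. Take the constraints $x_1\cos\omega+x_2\sin\omega\le1$ on $[0,2\pi)$, with absolutely continuous multipliers. For $f(x)=-x_1\cos\theta-x_2\sin\theta$, the only measure with $\psi(\lambda)\ge-1$ is $\delta_\theta$. Hence $Z^*$ has to contain $\theta$.

## 4. Constraints holding almost everywhere

Let $\mu$ be a nonzero finite measure on $\mathcal F$. In this section we add the following assumption.

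**Assumption (A3)** For every $x$, the function $g(x,\cdot)$ is $\mu$-integrable.

We identify a density $\rho\ge0$ with the measure $\rho\,d\mu$. Every convex cone of absolutely continuous multipliers that contains the nonnegative simple functions satisfies (A2), and its null sets are those of $\mu$. By Theorem 3.2, all these cones give equivalent duals, which we denote by $(D)$. They include the nonnegative cone of $L_q$ whenever $g(x,\cdot)\in L_p$ for all $x$.

Put $m:=n$ if some $\bar x$ satisfies $g(\bar x,\cdot)\le0$ a.e., and $m:=n+1$ otherwise.

We need a standard reduction. Suppose that $\sum t_i\ell_i\in W_\alpha$ with $t_i\ge0$. By Carathéodory's theorem, the coefficients can be changed so that at most $n+1$ are nonzero. If all $\ell_i(\bar x)\le0$, then $n$ suffice. Indeed, maximize $\sum t_i\ell_i(\bar x)$ over the nonnegative coefficients that give the same slope. This linear program has $n$ equations and its objective is at most zero. A basic optimal solution gives an affine function no smaller than the original one.

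Let $S_\alpha$ be the set of $(\omega_1,\dots,\omega_m)\in\Omega^m$ such that $\psi(\sum t_i\delta_{\omega_i})\ge\alpha$ for some $t\ge0$. Let $S_{\alpha,c}$ be the subset on which one can take $\sum t_i\le c$. Both sets are measurable by the selection theorem, since it suffices to test $r+\sum t_ig(x,\omega_i)\ge\alpha$ for $(x,r)$ in a countable dense subset of the epigraph of $f$.

Finally, write $g_+:=\max\{g,0\}$ and, for $r\ge0$, consider the penalty inequality

$$f(x)+r\,\|g_+(x,\cdot)\|_p\ge\alpha,\qquad x\in\mathbb R^n. \tag{4.1}$$

Suppose that $1\le p<\infty$ and $g(x,\cdot)\in L_p$ for all $x$. The penalty term is then the maximum of $\int\rho\,g(x,\cdot)\,d\mu$ over the weak\* compact convex set $\{\rho\ge0:\|\rho\|_q\le r\}$. The Lagrangian is convex in $x\in\operatorname{dom}f$, and it is affine and weak\* continuous in $\rho$. By Fan's minimax theorem [8], (4.1) holds iff $\psi(\rho)\ge\alpha$ for some $\rho$ in this set.

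**THEOREM 4.1** *Suppose that* (A1) *and* (A3) *hold, and let $\alpha\in\mathbb R$. The following are equivalent:*

(i) *problem $(D)$ reaches $\alpha$;*

(ii) *$\psi(\rho)\ge\alpha$ for a density $\rho$ taking at most $m$ nonzero values;*

(iii) *$\mu^m(S_\alpha)>0$;*

(iv) *there are $c,\varepsilon>0$ such that $\mu\{\omega:c\,g(x,\omega)\ge\alpha-f(x)\}\ge\varepsilon$ whenever $f(x)<\alpha$.*

*If $\mu$ is nonatomic, the density in* (ii) *can be taken to be a multiple of an indicator function.*

*Proof* Suppose that (i) holds. By Theorem 3.2, $\psi(\rho)\ge\alpha$ for a simple density $\rho$. If $\rho=0$, all the assertions are trivial. Otherwise write $\rho=\sum c_j1_{A_j}$ with disjoint $A_j$ and $c_j>0$, and take $\ell$ as in (2.2). Applying the reduction above to the vectors $\int_{A_j}\ell_\omega\,d\mu$ gives (ii).

If $\mu$ is nonatomic, put $c:=\max c_j$. Lyapunov's convexity theorem provides sets $B_j\subset A_j$ with

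$$c\int_{B_j}\ell_\omega\,d\mu=c_j\int_{A_j}\ell_\omega\,d\mu.$$

Then $\psi(c1_B)\ge\alpha$ for $B:=\bigcup B_j$.

Suppose that (ii) holds, again with $\rho\neq0$, and take $\ell$ as in (2.2). Let $Q$ be the probability measure proportional to $\rho\,d\mu$. Let $\Sigma$ be the support of the law of $\ell$ under $Q$, and let $\bar\ell$ be its mean. Then $\bar\ell\in\operatorname{ri}\operatorname{conv}\Sigma$. Indeed, if $\langle u,\cdot-\bar\ell\rangle\le0$ on $\Sigma$, this function has mean zero and so vanishes on $\Sigma$. This rules out proper separation of $\bar\ell$ from $\operatorname{conv}\Sigma$.

Draw $\omega_1,\omega_2,\dots$ independently from $Q$. Almost surely, the vectors $\ell_{\omega_i}$ form a dense subset of $\Sigma$. Their convex hull then has the same relative interior as $\operatorname{conv}\Sigma$, and so it contains $\bar\ell$. By the reduction, almost surely some $m$ sample points with distinct indices form an element of $S_\alpha$. There are countably many choices of indices, and each succeeds with probability $Q^m(S_\alpha)$. This probability is therefore positive, and (iii) follows.

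Suppose that (iii) holds, and choose $c>0$ with $\mu^m(S_{\alpha,c})>0$. If $f(x)<\alpha$, every element of $S_{\alpha,c}$ has a coordinate $\omega_i$ with $c\,g(x,\omega_i)\ge\alpha-f(x)$. Hence

$$\mu^m(S_{\alpha,c})\le m\,\mu(\Omega)^{m-1}\,\mu\{\omega:c\,g(x,\omega)\ge\alpha-f(x)\},$$

which gives (iv).

Finally, (iv) implies (4.1) for every $p\in(0,\infty)$, with $r=c\,\varepsilon^{-1/p}$. The case $p=1$ gives (i). ■

**COROLLARY 4.2** *Suppose that* (A1) *and* (A3) *hold.*

(i) *Let $v(\omega_1,\dots,\omega_m)$ be the dual value of the program that retains only the constraints indexed by $\omega_1,\dots,\omega_m$. Then*

$$\operatorname{val}(D)=\operatorname*{ess\,sup}_{\Omega^m}v. \tag{4.2}$$

*If this value is finite, $(D)$ has an optimal solution iff these finite duals attain the value $\operatorname{val}(D)$ on a set of positive $\mu^m$-measure.*

(ii) *Suppose that $g(x,\cdot)\in L_s$ for all $x$, where $1\le s<\infty$. If* (4.1) *holds for some $p\in(0,s]$ and some $r$, then it holds for every $p\in(0,\infty)$ with a suitable $r$.*

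*Proof* The set $\{v>\alpha\}$ is the union of the sets $S_\beta$ over rational $\beta>\alpha$. So $v$ is measurable, and (i) follows from Theorem 4.1(iii). In (ii), Hölder's inequality gives (4.1) with exponent $s$ and another constant $r$. Thus $(D)$ reaches $\alpha$, and Theorem 4.1(iv) applies. ■

Part (i) is a criterion for dual attainment that uses no topology on $\Omega$. When $\alpha$ is the primal value, part (ii) says that exactness of the penalty does not depend on the exponent in $(0,s]$.

The dual solution sets for different $q$ are in fact closures of one and the same set.

**PROPOSITION 4.3** *Suppose that* (A1) *holds and $g(x,\cdot)\in L_p$ for all $x$, where $1\le p\le\infty$. For every $\alpha\in\mathbb R$, the set $\{\rho\in L_q:\rho\ge0,\ \psi(\rho)\ge\alpha\}$ is the norm closure of its simple members.*

*Proof* The set is closed because $\psi$ is an infimum of continuous affine functions. Let $\rho$ belong to it, take $\ell$ as in (2.2), and put $w:=\int\ell_\omega\rho\,d\mu$. Let $C$ be the convex cone of the vectors $\int\ell_\omega\sigma\,d\mu$, where $\sigma\ge0$ is simple, vanishes where $\rho$ does, and makes $\sigma\ell$ integrable.

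Suppose that $\langle u,\cdot\rangle\le\langle u,w\rangle$ on $C$. Then $\langle u,w\rangle\ge0$, and testing with multiples of indicator functions gives $\langle u,\ell_\omega\rangle\le0$ a.e. on $\{\rho>0\}$. So $\langle u,\ell_\omega\rangle=0$ a.e. on that set, and the separation is not proper. Therefore $w\in\operatorname{ri}C$. Choose densities $\sigma_1,\dots,\sigma_N$ as above whose vectors have as their convex hull a neighborhood of $w$ in the span of $C$.

Take nonnegative simple functions $\rho_k\uparrow\rho$ that converge in $L_q$. Their vectors $w_k$ belong to $C$ and tend to $w$. Fix $\varepsilon\in(0,1)$. For large $k$, the point $w+(1-\varepsilon)(w-w_k)/\varepsilon$ is the vector of some $\sigma\in\operatorname{conv}\{\sigma_i\}$. The simple density $\rho':=(1-\varepsilon)\rho_k+\varepsilon\sigma$ then has the vector $w$, so $\psi(\rho')\ge\alpha$. Moreover,

$$\|\rho'-\rho\|_q\le\|\rho_k-\rho\|_q+\varepsilon\big(\|\rho\|_q+\max_i\|\sigma_i\|_q\big),$$

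which can be made arbitrarily small. ■

For semialgebraic constraints the multiplier can also be made smooth. Let $\mu$ be Lebesgue measure on a bounded semialgebraic set $\Omega$, and let $g$ be semialgebraic. The proof of Theorem 3.1 uses (A2) only for the sets (3.3). These are now semialgebraic, so each is null or contains a ball. Hence every level reached by $(D)$ is reached by a $C^\infty$ density with compact support in the interior of $\Omega$. Continuity of $g$ is not enough for this, as (3.5) shows when $\Theta$ is nowhere dense and has positive length.

We close the section with two examples on $[0,1]$ with Lebesgue measure.

*Countable additivity is needed.* Take $f(x)=x_1$ and $g(x,\omega)=\omega x_2-x_1$. A finite dual objective requires total mass one and first moment zero, so $\operatorname{val}(D)=-\infty$. However, a weak\* cluster point of the densities $k1_{[0,1/k]}$ in $L_\infty^*$ has both properties and gives the value $0$. Also $x_1+\|g_+(x,\cdot)\|_\infty\ge0$, so Corollary 4.2(ii) fails for $s=\infty$.

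*Quasiconvex constraints are not enough.* Take $f(x)=-x$ on $[0,1]$, $f=+\infty$ elsewhere, and $g(x,\omega)=(|x|^{2/3}-\omega)_+$. The primal value is $0$. The density $\rho(\omega)=\frac34\omega^{-1/2}$ satisfies $\int\rho\,g(x,\cdot)\,d\omega=x$ on $[0,1]$, so it solves the dual. For a bounded density the integral is $O(x^{4/3})$ as $x\downarrow0$, and the dual objective is negative.

## 5. Multistage programs

In stochastic programming, later decisions are random vectors, so the decision space is infinite-dimensional. The exponent can then matter. Consider minimizing $-\int_0^1x(\omega)\,d\omega$ over bounded measurable $x$, subject to $\sqrt\omega\,x(\omega)\le0$ a.e. The only multiplier with a finite dual objective is $\omega^{-1/2}$. Thus the dual value is $0$ for $q<2$ and $-\infty$ for $q\ge2$.

In this example the random decision has a cost. We show that, without such costs, the exponent is again immaterial.

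Let $\mu$ be a probability measure, and let $\mathcal F_0\subset\dots\subset\mathcal F_T\subset\mathcal F$ be sigma algebras, where $T$ is finite and $\mathcal F_0=\{\emptyset,\Omega\}$. A *policy* is a bounded map $x=(x_0,\dots,x_T):\Omega\to\mathbb R^n$ such that each block $x_t$ is $\mathcal F_t$-measurable. Consider the problem

$$\operatorname*{Min}_{x\ \mathrm{policy}}f(x_0)\quad\text{subject to}\quad g_i(x(\omega),\omega)\le0\ \text{ a.e.},\quad i=1,\dots,k. \tag{5.1}$$

This includes minimization of the essential supremum of a convex cost, by making an upper bound on the cost part of $x_0$.

**Assumption (B1)** The function $f$ is proper and convex. Each $g_i:\mathbb R^n\times\Omega\to\mathbb R$ is convex in its first argument, and $g_i(z,\cdot)$ is $\mu$-integrable for every $z\in\mathbb R^n$.

A multiplier is now an integrable map $\rho:\Omega\to\mathbb R^k_+$ such that $\rho_ig_i(z,\cdot)$ is integrable for all $i$ and $z$. Put

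$$\psi(\rho):=\inf_{x\ \mathrm{policy}}\Big\{f(x_0)+\int\langle\rho(\omega),g(x(\omega),\omega)\rangle\,d\mu\Big\}.$$

We use the following consequence of the theorem of Dalang, Morton and Willinger [7]. Suppose that a finite-dimensional adapted process with finitely many dates is a martingale under a probability measure equivalent to $P$. Then it is a martingale under an equivalent probability measure whose density with respect to $P$ is bounded.

**THEOREM 5.1** *Suppose that* (B1) *holds. For every multiplier $\rho$ of* (5.1) *there is a bounded multiplier $\rho'$ with $\psi(\rho')\ge\psi(\rho)$. Consequently, the $L_q$ duals of* (5.1) *are equivalent for all $p\in[1,\infty]$ such that every $g_i(z,\cdot)$ belongs to $L_p$.*

*Proof* We may assume that $\alpha:=\psi(\rho)$ is finite and that $\rho$ is not a.e. zero. Put

$$s:=\sum_i\rho_i,\qquad\kappa:=\int s\,d\mu,\qquad A:=\{s>0\},\qquad dQ:=\frac{s}{\kappa}\,d\mu.$$

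Define $h(z,\omega):=\kappa\langle\rho(\omega),g(z,\omega)\rangle/s(\omega)$ on $A$, and $h:=0$ elsewhere. Then $f(x_0)+\mathbb E_Q\,h(x(\cdot),\cdot)\ge\alpha$ for every policy.

Apply Lemma 2.1 to $h$ and $Q$, with $\mathcal X$ the set of policies satisfying $x_0\in\operatorname{dom}f$. We obtain $Q$-integrable $a=(a_0,\dots,a_T)$ and $b$, which define an affine minorant of $h$ almost surely under $Q$, such that

$$f(x_0)+\mathbb E_Q\Big[\sum_{t=0}^T\langle a_t,x_t\rangle+b\Big]\ge\alpha,\qquad x\in\mathcal X. \tag{5.2}$$

For $t\ge1$, the block $x_t$ ranges over all bounded $\mathcal F_t$-measurable maps. Hence (5.2) is equivalent to

$$\mathbb E_Q[a_t\mid\mathcal F_t]=0\ \ (1\le t\le T),\qquad f(\cdot)+\langle\mathbb E_Qa_0,\cdot\rangle+\mathbb E_Qb\ge\alpha. \tag{5.3}$$

Put $\mathcal F_{T+1}:=\mathcal F$, and consider the $Q$-martingale

$$M_t:=\mathbb E_Q[(a,b)\mid\mathcal F_t],\qquad t=0,\dots,T+1.$$

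The measure $Q$ is equivalent to $P:=\mu(\,\cdot\mid A)$. By the theorem quoted above, $M$ is a martingale under some $Q'$ equivalent to $Q$ with $dQ'/d\mu$ bounded. Since $M_{T+1}=(a,b)$, we have $\mathbb E_{Q'}[(a,b)\mid\mathcal F_t]=M_t$ for every $t$. Therefore (5.3), and hence (5.2), hold with $Q'$ in place of $Q$.

The minorant property also holds almost surely under $Q'$. Thus $f(x_0)+\mathbb E_{Q'}\,h(x(\cdot),\cdot)\ge\alpha$ for every policy. This says that $\psi(\rho')\ge\alpha$ for

$$\rho':=\kappa\,\frac{dQ'}{d\mu}\,\frac{\rho}{s}\ \text{ on }A,\qquad\rho':=0\ \text{ elsewhere}.$$

Each component of $\rho/s$ lies in $[0,1]$, so $\rho'$ is bounded. ■

## References

[1] Basu, A., Martin, K. and Ryan, C.T., 2014, On the sufficiency of finite support duals in semi-infinite linear programming. *Operations Research Letters*, **42**, 16–20.

[2] Borwein, J.M., 1981, Direct theorems in semi-infinite convex programming. *Mathematical Programming*, **21**, 301–318.

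[3] Borwein, J.M. and Wolkowicz, H., 1981, Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, **83**, 495–530.

[4] Bouchard, B. and Nutz, M., 2015, Arbitrage and duality in nondominated discrete-time models. *Annals of Applied Probability*, **25**, 823–859.

[5] Rockafellar, R.T., 1970, *Convex Analysis* (Princeton, NJ: Princeton University Press). General reference for the finite-dimensional convexity used above.

[6] Csiszár, I. and Matúš, F., 2001, Convex cores of measures on $\mathbb R^d$. *Studia Scientiarum Mathematicarum Hungarica*, **38**, 177–190.

[7] Dalang, R.C., Morton, A. and Willinger, W., 1990, Equivalent martingale measures and no-arbitrage in stochastic securities market models. *Stochastics and Stochastics Reports*, **29**, 185–201.

[8] Fan, K., 1953, Minimax theorems. *Proceedings of the National Academy of Sciences*, **39**, 42–47.

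[9] Goberna, M.A. and Volle, M., 2022, Duality for convex infinite optimization on linear spaces. *Optimization Letters*, **16**.

[10] Korf, L.A., 2004, Stochastic programming duality: $\mathcal L^\infty$ multipliers for unbounded constraints with an application to mathematical finance. *Mathematical Programming*, **99**, 241–259.

[11] Pennanen, T. and Perkkiö, A.-P., 2022, Duality in convex stochastic optimization. arXiv:2205.02045.

[12] Rockafellar, R.T., 1971, Integrals which are convex functionals, II. *Pacific Journal of Mathematics*, **39**, 439–469.

[13] Rockafellar, R.T. and Wets, R.J.-B., 1976, Stochastic convex programming: basic duality. *Pacific Journal of Mathematics*, **62**, 173–195.

[14] Rockafellar, R.T. and Wets, R.J.-B., 1998, *Variational Analysis* (Berlin: Springer).

[15] Rogosinski, W.W., 1958, Moments of non-negative mass. *Proceedings of the Royal Society of London, Series A*, **245**, 1–27.

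[16] Shapiro, A., 2005, On duality theory of convex semi-infinite programming. *Optimization*, **54**, 535–543.
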